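# A SHORT COMPLEXITY PROOF FOR THE HOMOGENIZED CUTTING PLANE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained analysis of the cutting plane method of Andersen, Mitchell, Roos and Terlaky, with one central cut per oracle call. The convex set lies in $[-1,1]^m$ and is either empty or contains a ball of radius $\epsilon$. One estimate of the barrier function at the restart point controls both the number of cuts and the number of Newton steps, and exact analytic centers are never needed.

For the unchanged method we obtain $O(m^2\epsilon^{-2}\ln(2/\epsilon))$ cuts and Newton steps. This is the bound of Goffin, Luo and Ye, which Andersen *et al.* quote without its logarithm. If redundant constraints are included in the first relaxation, the same proof gives $O(m/\epsilon^2)$, with no logarithm.

**Key words:** Cutting plane, analytic center, convex feasibility, logarithmic barrier.

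## 1 INTRODUCTION

Let $C$ be a convex subset of the box $B:=[-1,1]^m$ that is either empty or contains a Euclidean ball of known radius $\epsilon\in(0,1]$. The task is to produce a point of $C$ or to conclude that there is none. An oracle, called at $y$, either confirms that $y\in C$ or returns a unit vector $a$ with $a^Ty'\le a^Ty$ for all $y'\in C$.

Andersen *et al.* (1999) maintain a relaxation $A^Ty\le c$, made up of the constraints of $B$ and the cuts found so far. The matrix $A$ has $n$ columns, each of norm one. They call the oracle at an approximate center of a homogenized self-dual program. Their method fixes the variable $\phi$ of that program at one, and its constraints force the homogenizing variable $\tau$ to equal one. The remaining equations are

$$Ax=0,\qquad A^Ty+s=c,\qquad \kappa=n+1-c^Tx. \tag{1.1}$$

Their main result, Theorem 5.1, states that $O(m^2/\epsilon^2)$ cuts and Newton steps suffice. They bound the work per cut by estimating a proximity measure, and they take the number of cuts from Goffin *et al.* (1996).

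The estimate of Goffin *et al.* (1996) has order $m^2/\epsilon^2$ only when a logarithmic factor is ignored, so the proof of Andersen *et al.* carries that factor too. We prove their theorem in this form, for their algorithm and all their admissible parameters. **We do not remove the logarithm for the unchanged algorithm.** We obtain the bound as printed, and in fact $O(m/\epsilon^2)$, when the initial description of $B$ is padded with redundant constraints.

Goffin *et al.* (1996) follow the dual barrier at the exact analytic centers. This requires an estimate of the effect of a cut on that value, a comparison of exact with approximate centers, and a separate analysis of recentering. Their approach was extended by Kiwiel (1996) and Ye (1997). Goffin and Vial (2002) give a self-contained treatment of the subject in the language of self-concordance. The shortest account we know, in Boyd *et al.* (2008), assumes exact centers and does not count Newton steps.

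We follow the dual barrier at the *restart points* instead. The primal-dual barrier is bounded there, as is needed anyway to count Newton steps. By weak duality, the same bound shows that each restart point maximizes the dual barrier up to an additive constant. The two estimates involving exact centers then become unnecessary, as does any estimate of the proximity measure after a cut.

The other ingredients are known, and we prove them in full. The Newton estimates are from Roos *et al.* (1997). The restart direction goes back to Mitchell and Todd (1992), and its effect on the products $x_is_i$ was computed by Andersen *et al.* (1999). The determinant argument is that of Nesterov (1995) and Goffin *et al.* (1996). The padding imitates the quadratic term with which Nesterov (1995) obtained a rate of the same order.

The barrier functions and Newton steps are treated in §2, and the algorithm is stated in §3. We estimate the barrier at the restart point in §4 and deduce the complexity bounds in §5.

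**Notation:** The vector of ones is $e$, and $X$ and $S$ are the diagonal matrices formed from $x$ and $s$. We write $P\succeq Q$ if $P-Q$ is positive semidefinite.

## 2 BARRIER FUNCTIONS AND NEWTON STEPS

A solution $w=(x,y,s,\kappa)$ of (1.1) is *interior* if $x$, $s$ and $\kappa$ are positive. Its *products* are $p_0:=\kappa$ and $p_i:=x_is_i$ for $i=1,\dots,n$. Since $c^Tx=x^Ts$, they sum to $n+1$. The primal-dual barrier $\Psi$ and the proximity measure $\delta\ge0$ of Andersen *et al.* therefore take the form

$$\Psi(w)=-\sum_{i=0}^n\ln p_i,\qquad 4\delta(w)^2=\sum_{i=0}^n\Big(\sqrt{p_i}-\frac1{\sqrt{p_i}}\Big)^2=\sum_{i=0}^n\Big(\frac1{p_i}-1\Big). \tag{2.1}$$

The dual barrier is $\Psi_D(s):=\sum_{i=1}^n\ln s_i$.

**Lemma 2.1** *Let $w$ be interior. Then $0\le\Psi(w)\le4\delta(w)^2$. Moreover, every positive vector $\tilde s=c-A^T\tilde y$ satisfies*

$$\Psi_D(\tilde s)\le\Psi_D(s)+\Psi(w). \tag{2.2}$$

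**Proof:** For the first claim, sum the inequalities $1-p_i\le-\ln p_i\le 1/p_i-1$. For the second, observe that $(x,\tilde y,\tilde s,\kappa)$ is also interior. Its barrier value, $\Psi(w)+\Psi_D(s)-\Psi_D(\tilde s)$, is therefore nonnegative. □

The primal-dual Newton direction $d$ at $w$ is defined by

$$Ad_x=0,\qquad A^Td_y+d_s=0,\qquad Sd_x+Xd_s=e-Xs,\qquad d_\kappa=1-\kappa.$$

This system has a unique solution because $A$ has rank $m$. Since $x^Td_s=0$, we have $c^Td_x=s^Td_x=n-x^Ts=-d_\kappa$. Hence $w+td$ satisfies (1.1) for every $t$. Define the relative changes, indexed from $0$ to $n$, and their norm by

$$\xi:=(0,\,X^{-1}d_x),\qquad \sigma:=(d_\kappa/\kappa,\,S^{-1}d_s),\qquad \omega:=\|(\xi,\sigma)\|.$$

The *full* step has length $t=1$. The *damped* step has length $t=1/\omega-1/(\omega+4\delta^2)$, where $\delta=\delta(w)$.

**Lemma 2.2** *Let $w$ be interior.*

1. *If $\delta>1/\sqrt2$, the damped step gives an interior point and reduces $\Psi$ by at least $1/6$.*
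2. *If $\delta\le1/\sqrt2$, the full step gives an interior point with proximity at most $\delta^2$.*

**Proof:** A step of length $t$ changes the products to $p_i(1+t\xi_i)(1+t\sigma_i)$. We have $\xi_i+\sigma_i=1/p_i-1$ and $\sum_i p_i\xi_i\sigma_i=d_x^Td_s=0$. Thus (2.1) gives

$$\sum_i(\xi_i+\sigma_i)=4\delta^2=\sum_i p_i(\xi_i^2+\sigma_i^2). \tag{2.3}$$

In part 1, (2.1) shows that $1/p_i\le2+4\delta^2\le8\delta^2$. Hence $0<\omega^2\le32\delta^4$, and $\lambda:=4\delta^2/\omega\ge1/\sqrt2$. The new point is interior because $t\omega=\lambda/(1+\lambda)<1$. By the power series of the logarithm, the reduction in $\Psi$ is

$$\sum_i\ln\big[(1+t\xi_i)(1+t\sigma_i)\big]\ \ge\ 4\delta^2t-\sum_{r\ge2}\frac{(t\omega)^r}{r}\ =\ \lambda-\ln(1+\lambda)\ >\ \frac16 .$$

In part 2, put $q_i:=p_i\xi_i\sigma_i$. These numbers sum to zero, and $\sum_i|q_i|\le2\delta^2$ by (2.3). Therefore $|q_i|\le\delta^2\le1/2$. The products $(1-t)p_i+t+t^2q_i$ are then positive for $0\le t\le1$, so no component of $x$, $s$ or $\kappa$ reaches zero along the step. Finally,

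$$4\delta(w+d)^2=\sum_i\frac{q_i^2}{1+q_i}\le2\delta^2\sum_i|q_i|\le4\delta^4.\qquad\square$$

## 3 THE CUTTING PLANE METHOD

### 3.1 Overview

Fix constants $\theta$ and $\beta$ with

$$0<\theta<\tfrac12,\qquad 0<\beta<\sqrt\gamma,\qquad\text{where }\gamma:=1-2\theta .$$

The first relaxation consists of the $2m$ constraints $\pm y_i\le1$ and $\ell\ge0$ copies of each redundant constraint $\pm y_i\le2$. The method of Andersen *et al.* is the case $\ell=0$.

The starting point $w^0$ has $y=0$, $s=c$, $x_i=1/c_i$ and $\kappa=1$. The constraints come in opposite pairs, so $Ax=0$. Thus $w^0$ is interior and $\Psi(w^0)=0$.

1. Set $k:=0$ and $w:=w^0$.
2. If $k>k_{\max}$, STOP and declare $C$ empty.
3. While $\delta(w)\ge\theta$, take the Newton step indicated by Lemma 2.2.
4. Query the oracle at $y$. If $y\in C$, STOP.
5. Append the cut $a^Ty'\le a^Ty$ and increase $k$ by one. Replace $w$ by the restart point $w^k:=w^+$ of §3.2, and go to Step 2.

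The limit $k_{\max}$ is given in Theorem 5.1. As in the analysis of Andersen *et al.*, one cut is added at a time.

### 3.2 The restart step

Using the matrix $A$ and the point $w$ from just before the cut, define

$$H:=AXS^{-1}A^T,\qquad \Delta:=\sqrt{a^TH^{-1}a},\qquad v:=\frac\beta\Delta H^{-1}a,\qquad z:=S^{-1}A^Tv .$$

In this notation the restart point $w^+$ of Andersen *et al.* is

$$x^+:=\big(X(e-z),\ \beta/\Delta\big),\qquad y^+:=y-v,\qquad s^+:=\big(S(e+z),\ \beta\Delta\big),\qquad \kappa^+:=\kappa+1. \tag{3.1}$$

## 4 THE BARRIER AT THE RESTART POINT

The rest of the analysis depends on the positive constant

$$\eta:=4\theta^2-\ln\beta^2-\ln(1-\beta^2/\gamma).$$

**Lemma 4.1** *If $w$ is interior and $\delta(w)<\theta$, then $w^+$ is interior for the new relaxation and $\Psi(w^+)\le\eta$.*

**Proof:** If $p_i<1$, then $1-p_i\le1/\sqrt{p_i}-\sqrt{p_i}<2\theta$. Hence

$$p_i\ge\gamma\quad\text{for all } i. \tag{4.1}$$

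Also $\sum_{i=1}^np_iz_i^2=v^THv=\beta^2$. It follows that $\|z\|^2\le\beta^2/\gamma<1$, so $x^+$ and $s^+$ are positive.

The first two equations of (1.1) hold for the new relaxation because $AXz=(\beta/\Delta)a$, $Sz=A^Tv$ and $a^Tv=\beta\Delta$. The new products are

$$\kappa+1,\qquad p_i(1-z_i^2)\quad(i=1,\dots,n),\qquad\beta^2 .$$

They sum to $n+2$, which gives the third equation. Since $\kappa+1>\kappa$ and $\prod_i(1-z_i^2)\ge1-\|z\|^2$, we obtain

$$\Psi(w^+)\le\Psi(w)-\ln(1-\|z\|^2)-\ln\beta^2 .$$

By Lemma 2.1 we have $\Psi(w)\le4\theta^2$, so the right side is at most $\eta$. □

Since $\Psi\ge0$, Lemma 2.2 allows at most $6\eta$ damped steps after a restart. After $r$ further full steps we have $\delta^2\le2^{-2^r}$. Each execution of Step 3 therefore takes at most

$$\nu:=6\eta+1+\log_2\log_2(\theta^{-2}) \tag{4.2}$$

Newton steps. For $\theta=1/4$ and $\beta=1/2$, we get $\eta<2.33$ and $\nu<17$.

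## 5 GLOBAL CONVERGENCE

Let $g_j$, $H_j$ and $\Delta_j$ denote $a$, $H$ and $\Delta$ at the $j$th cut, and let $s^j$ be the slack vector of $w^j$. Put

$$K:=\beta^2\exp(2\eta),\qquad\Lambda:=\frac{K}{\gamma\epsilon^2}.$$

Since $K\ge\beta^{-2}>1$, we have

$$\Lambda\ge\epsilon^{-2}\ge1+2\ln(1/\epsilon). \tag{5.1}$$

We first show that a ball in $C$ forces the numbers $\Delta_j$ to be large on average.

**Lemma 5.1** *If $C$ is nonempty and $k$ cuts have been added, then*

$$k\le2m\ln(1/\epsilon)+m\ell+\frac K{\epsilon^2}\sum_{j=1}^k\Delta_j^2 .$$

**Proof:** The last component of $s^j$ is $\beta\Delta_j$. Its other components form a positive slack vector for the relaxation to which $w^{j-1}$ belongs. By (2.2),

$$\Psi_D(s^j)\le\Psi_D(s^{j-1})+\Psi(w^{j-1})+\ln(\beta\Delta_j),\qquad j=1,\dots,k .$$

Let $y^*$ be the center of a ball of radius $\epsilon$ in $C$, and let $s^*$ be its slack vector after $k$ cuts. The columns of $A$ have norm one, so $s^*\ge\epsilon e$. Another application of (2.2) gives $\Psi_D(s^*)\le\Psi_D(s^k)+\Psi(w^k)$. We add these $k+1$ inequalities and use $\Psi(w^0)=0$ and Lemma 4.1:

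$$\Psi_D(s^*)-\Psi_D(s^0)\le k\eta+\sum_{j=1}^k\ln(\beta\Delta_j)=\frac12\sum_{j=1}^k\ln(K\Delta_j^2).$$

At $y^*$, the two slacks of a pair $\pm y_i\le1$ have product at least $\epsilon$, and those of a pair $\pm y_i\le2$ have product at least $3$. At the origin these products are $1$ and $4$. The left side is therefore at least $(k+m)\ln\epsilon-m\ell\ln(4/3)$. As $2\ln(4/3)<1$, we conclude that

$$-2m\ln(1/\epsilon)-m\ell\ \le\ \sum_{j=1}^k\ln\frac{K\Delta_j^2}{\epsilon^2}\ \le\ \sum_{j=1}^k\Big(\frac{K\Delta_j^2}{\epsilon^2}-1\Big).\qquad\square$$

We next bound the same numbers from above.

**Lemma 5.2** *After $k$ cuts, the following hold.*

1. *For every $\ell\ge 0$, we have $\displaystyle\sum_{j=1}^k\Delta_j^2\le\frac{8m^2}\gamma\ln\Big(1+\frac k{8m^2}\Big)$.*
2. *If $\ell\ge1$, then $\Delta_j^2\le2/(\gamma\ell)$ for every $j$.*

**Proof:** By (4.1), $H\succeq\gamma AS^{-2}A^T$ at each query point. A pair $\pm y_i\le b$ contributes $(b-y_i)^{-2}+(b+y_i)^{-2}\ge2/b^2$ to the $i$th diagonal entry of $AS^{-2}A^T$, and nothing elsewhere. Taking $b=2$ gives $H_j\succeq(\gamma\ell/2)I$, which proves part 2.

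Every cut passes through a point of $B$, so its slack in $B$ is at most $2\sqrt m$. Keeping the earlier cuts and the pairs with $b=1$, we find

$$H_j\succeq\frac\gamma{4m}M_{j-1},\qquad\text{where }M_j:=8mI+\sum_{i=1}^jg_ig_i^T .$$

Let $r_j:=g_j^TM_{j-1}^{-1}g_j$. Then $0\le r_j\le1$, so

$$\frac{\gamma\Delta_j^2}{4m}\le r_j\le2\ln(1+r_j)=2\ln\frac{\det M_j}{\det M_{j-1}} .$$

The sum over $j$ telescopes. The trace of $M_k$ is $8m^2+k$, so the arithmetic-geometric mean inequality gives $\det M_k/\det M_0\le(1+k/(8m^2))^m$. This proves part 1. □

**Theorem 5.1** *Let $C\subseteq[-1,1]^m$ be convex, and suppose that it is empty or contains a ball of radius $\epsilon\in(0,1]$. In each case below, the algorithm of §3 finds a point of $C$ or correctly declares $C$ empty. It uses at most $k_{\max}+1$ cuts and at most $\nu$ Newton steps per cut. The implied constants depend only on $\theta$ and $\beta$.*

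1. *(Original start.) Take $\ell=0$ and $k_{\max}=16m^2\Lambda\ln(2\Lambda)$. The numbers of added constraints and of Newton steps are $O(m^2\epsilon^{-2}\ln(2/\epsilon))$.*
2. *(Padded start.) Take $\ell=\lceil4\Lambda\rceil$ and $k_{\max}=3m\ell$. The number of constraints, padding included, and the number of Newton steps are $O(m/\epsilon^2)$, and in particular $O(m^2/\epsilon^2)$.*

**Proof:** The counts follow from Step 2 and (4.2), since the first relaxation has $2m(\ell+1)$ constraints and $w^0$ needs no centering. It remains to show that $k\le k_{\max}$ always holds when $C$ is nonempty.

In case 1, put $t:=k/(8m^2)$. Lemmas 5.1 and 5.2 give

$$t\le\ln(1/\epsilon)+\Lambda\ln(1+t).$$

The tangent to the logarithm at $2\Lambda$ shows that $\Lambda\ln(1+t)\le\Lambda\ln(2\Lambda)+(1+t)/2-\Lambda$. Together with (5.1), this gives $t/2\le\Lambda\ln(2\Lambda)$, that is, $k\le k_{\max}$.

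In case 2, Lemma 5.2 gives $K\Delta_j^2/\epsilon^2\le2\Lambda/\ell\le1/2$. By Lemma 5.1 and (5.1), we have $k\le m\Lambda+m\ell+k/2$. Since $\Lambda\le\ell/4$, it follows that $k\le3m\ell$. □

## 6 CONCLUSIONS

The complexity of the homogenized cutting plane method rests on the inequality $\Psi(w^+)\le\eta$. With Newton's method it limits the work per cut, and with the duality bound (2.2) it limits the number of cuts.

For the original start, this recovers the bound that Andersen *et al.* (1999) take from Goffin *et al.* (1996), with the logarithm shown explicitly. For the padded start it gives $O(m/\epsilon^2)$, and even the determinant argument is unnecessary. We do not know whether the logarithm can be removed for the original start.

## References

E. D. Andersen, J. E. Mitchell, C. Roos, and T. Terlaky. A homogenized cutting plane method to solve the convex feasibility problem. In *Optimization Methods and Applications*. Kluwer, 1999.

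S. Boyd, L. Vandenberghe, and J. Skaf. Analytic center cutting-plane method. Notes for EE364b, Stanford University, 2008.

J.-L. Goffin, Z.-Q. Luo, and Y. Ye. Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM Journal on Optimization*, 6:638–652, 1996.

J.-L. Goffin and J.-Ph. Vial. Convex nondifferentiable optimization: a survey focused on the analytic center cutting plane method. *Optimization Methods and Software*, 17:805–867, 2002.

K. C. Kiwiel. Complexity of some cutting plane methods that use analytic centers. *Mathematical Programming*, 74:47–54, 1996.

J. E. Mitchell and M. J. Todd. Solving combinatorial optimization problems using Karmarkar's algorithm. *Mathematical Programming*, 56:245–284, 1992.

Yu. Nesterov. Complexity estimates of some cutting plane methods based on the analytic barrier. *Mathematical Programming*, 69:149–176, 1995.

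C. Roos, T. Terlaky, and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. John Wiley, Chichester, 1997.

Y. Ye. Complexity analysis of the analytic center cutting plane method that uses multiple cuts. *Mathematical Programming*, 78:85–104, 1997.
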